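\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{\emph{Proof of #1}}.}
\newcommand{\done}{\hfill$\blacksquare$}

\title{\bf Distributed Tracking without Knowing the Path-Length:\\
Near-Minimax Regret for Every Agent of a Known Undirected Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of agents tracks a moving parameter from noisy, partial, linear observations. Shahrampour, Rakhlin and Jadbabaie bounded the regret of this task by the path-length of the target, and asked for an algorithm that does not need to know it. We give such an algorithm for any fixed, connected, undirected network. The graph, the sensors, the noise levels and the initial location are known, and nothing is known about the motion. Each agent broadcasts one parameter-sized vector and a short header per round. Suppose that the noise is Gaussian and that motion is measured in the norm of the loss. Then, for every trajectory, each agent is within a universal constant of its own minimax regret, taken over algorithms that have unlimited communication and are told how far the target moves, in mean square, at every lag. This holds once the horizon exceeds the agent's optimal averaging time by a polylogarithmic factor, and some condition of this kind is necessary. For all horizons, the same algorithm is minimax over every $\ell_p$ path-length class, $p\ge1$, up to a polylogarithmic factor and an additive term of order $1/T$.
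\end{abstract}

\section{Introduction}
An agent that tracks a moving target must decide how much data to trust. Old observations reduce noise, but they describe where the target used to be. In a network the same conflict arises in space, because distant observations are already old when they arrive. The right compromise depends on the motion of the target, and it differs from one agent to the next.

Shahrampour, Rakhlin and Jadbabaie \cite{SRJ} studied this problem without any model of the motion. For a consensus+innovation update, they proved a dynamic regret of order $(C_T/T)^{1/3}$, where $T$ is the horizon and the {\it path-length} $C_T$ is the sum of the squared steps of the target. Their step size depends on $C_T$, and they left the design of an adaptive algorithm open. Their bound also leaves open how well any algorithm could do on a given network.

Adaptation is difficult here for two reasons. An agent cannot evaluate its own loss, since it sees only part of the parameter. Moreover, the unknown speed determines what should be {\it transmitted}. A fast target calls for rough estimates from nearby, while a slow target calls for precise estimates from far away.

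We show that a single protocol, which sends one vector per agent per round, can make these choices almost as well as if the motion had been described in advance. Let $V_j(r)$ be the variance of the least-squares estimate formed from one round of observations in the ball of radius $r$ around agent $j$. Let $\omega(r)$ be the largest mean squared displacement of the target over a lag of at most $r$. On a known undirected network with sub-Gaussian noise of known level, and from a known initial location, the protocol guarantees
\begin{align*}
\text{Regret of agent } j\;\le\;\text{constant}\times\inf_{r}\Big\{\omega(r)+\frac{V_j(r)}{r}\Big\}.
\end{align*}
The infimum ranges over radii up to $T$ divided by a polylogarithmic factor. The constant does not depend on the graph, the dimension, the sensors or the trajectory. For Gaussian noise we prove a matching lower bound for each network, agent and displacement profile $\omega$ whose best radius lies in this range. A finer form of the upper bound is local in time. It gives near-minimax regret for the total variation path-length as well.

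The protocol rests on one rule: {\it a group of sensors speaks only when it sees more motion than its own noise can explain, and it labels its report with the ratio of the two}. Silence then certifies that older and more precise estimates are still valid. The labels rank the reports by accuracy, and only a few labels have to be distinguished, however much the sensors differ in quality.

\subsection*{Related Work}
The analysis of \cite{SRJ} was extended to convex losses and known dynamics in \cite{SJ}, with bounds in terms of the spectral gap. Mean-square tracking bounds for diffusion and compressed LMS algorithms appear in \cite{VRS,GCW}. These are upper bounds for particular updates with a chosen step size. For a single learner, adaptation to the path-length is well developed \cite{ZLZ,QJEZ}. The closest result is that of Baby and Wang \cite{BW}. They forecast a scalar sequence at the minimax rate, up to logarithms, over total variation and Sobolev classes of unknown radius. They also show that linear forecasters are polynomially suboptimal under total variation.

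Comparisons with unlimited communication have been made in special settings. Frongillo et al.\ \cite{FST} obtain optimal tracking of a random walk on the complete graph. Feinerman and Korman \cite{FK} give a competitive algorithm for a static parameter when interacting agents have disjoint histories. Berthier et al.\ \cite{BBG} use averages over graph balls as the benchmark for gossip. We are not aware of a published tracking algorithm that adapts to unknown motion and is constant-factor optimal on general networks.

Several of our tools are borrowed. The choice of scale follows Lepski's principle \cite{LMS}. Tests over windows of logarithmic length, and the resulting oracle quantity, come from block thresholding \cite{HKP,Cai}. Withholding uninformative messages is the idea of censoring sensors \cite{RWB}. We also use clusters at dyadic radii \cite{AP}, the pipelining argument of Topkis \cite{Top}, the van Trees inequality \cite{GL} and the constrained risk argument of Brown and Low \cite{BL}.

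\subsection*{Organization}
Section \ref{sec:form} describes the model and the protocol. Section \ref{sec:main} states the regret bound and the lower bounds. Section \ref{sec:conc} discusses limitations, and Section \ref{sec:proofs} contains the proofs.

\section{Problem Formulation}\label{sec:form}

\subsection{Nomenclature}
\begin{center}
\begin{tabular}{|c||l|}
\hline
$[n]$ & The integers from $1$ to $n$\\ \hline
$\|x\|$ & Euclidean norm of $x$\\ \hline
$\dist(i,j)$, $D$ & Graph distance and diameter\\ \hline
$a\lesssim b$ & $a\le Kb$ for a numerical constant $K$\\ \hline
$a\asymp b$ & $a\lesssim b$ and $b\lesssim a$\\ \hline
scale & An element of $\{1,2,4,8,\dots\}$\\ \hline
\end{tabular}
\end{center}
Numerical constants depend on no parameter of the problem. Logarithms without a base are natural.

\subsection{Observation Model and Regret Definition}
The target is an arbitrary deterministic sequence $\theta_t\in\R^d$. As in the analysis of \cite{SRJ}, the initial error is zero, so we set $\theta_t=0$ for $t\le0$. In round $t\ge1$, agent $i\in[n]$ observes
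\begin{align*}
y_{i,t}=H_i\theta_t+w_{i,t}.
\end{align*}

\begin{assumption}\label{A1}
The noise vectors are independent, and $\E\exp(x^\top w_{i,t})\le\exp(x^\top\Sigma_ix/2)$ for all $x$, with $\Sigma_i\succ0$. The matrix $H=\frac1n\sum_iH_i^\top H_i$ is invertible.
\end{assumption}
By {\it Gaussian noise} we mean $w_{i,t}\sim N(0,\Sigma_i)$. We choose coordinates in which $H=I$, so that errors and motion are both measured in the norm of the network loss. The regret of \cite{SRJ} is then $\sum_j\Reg_{j,T}$, where
\begin{align*}
\Reg_{j,T}:=\frac1T\sum_{t=1}^T\E\|\hat\theta_{j,t}-\theta_t\|^2
\end{align*}
and $\hat\theta_{j,t}$ is the estimate of agent $j$. We bound each term separately.

Write $\Delta_t=\theta_t-\theta_{t-1}$. The path-length and the {\it displacement profile} of the target are
\begin{align*}
C_T:=\sum_{t=1}^T\|\Delta_t\|^2,\qquad
\omega(r):=\max_{1\le s\le r}\frac1T\sum_{t=1}^T\|\theta_t-\theta_{t-s}\|^2 .
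\end{align*}
The function $\sqrt\omega$ is nondecreasing and subadditive. In particular, $\omega(1)=C_T/T$ and $\omega(r)\le r^2C_T/T$.

\subsection{Network Model and Estimation Update}
\begin{assumption}\label{A2}
The agents form a fixed, connected, undirected graph. The graph and the matrices $H_i,\Sigma_i$ are known when the algorithm is designed.
\end{assumption}
In round $t$, each agent outputs its estimate and broadcasts a message to its neighbors. Both may depend only on what it observed or received before round $t$. Thus, whatever the size of the messages,
\begin{align}\label{cone}
\hat\theta_{j,t}\ \text{ can depend on }\ y_{i,s}\ \text{ only if }\ \dist(i,j)<t-s .
\end{align}
For a class $\Theta$ of trajectories, the minimax regret of agent $j$ is
\begin{align*}
\cR_j(\Theta):=\inf\ \sup_{\theta\in\Theta}\ \Reg_{j,T}
\end{align*}
under Gaussian noise. The infimum is over all estimators, possibly randomized, that obey \eqref{cone}. They may be tailored to $j$, $T$ and $\Theta$.

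The information near agent $j$ is described, for integers $r\ge0$, by
\begin{align*}
F_j(r):=\sum_{i:\,\dist(i,j)<r}H_i^\top\Sigma_i^{-1}H_i,\qquad V_j(r):=\tr\big(F_j(r)^{-1}\big).
\end{align*}
We set $V_j(r)=\infty$ when $F_j(r)$ is singular, so $V_j(0)=\infty$. Let $\sigma^2:=V_j(D+1)$ be the value for the whole network, and let $\Gamma\sigma^2$ be the largest finite value among all the $V_j(r)$. The protocol has one parameter, an integer
\begin{align}\label{L}
L\ge\max\{4,\log(n\Gamma T)\}.
\end{align}
A fixed $L$ serves all horizons that satisfy \eqref{L}. The word ``polylogarithmic'' always refers to $n\Gamma T$, with $L$ of the smallest admissible order.

For each scale $r$, put $h=132r$ and divide time into blocks $I_{r,m}=\{mh+1,\dots,(m+1)h\}$. Go through the agents with finite $V_l(r)$ in order of increasing $V_l(r)$. Make an agent a {\it leader} at scale $r$ unless an earlier leader lies at distance less than $23r$. Then
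\begin{align}\label{leader}
V_j(r)<\infty\ \Longrightarrow\ \text{some leader $l$ has }\dist(l,j)<23r\text{ and }V_l(r)\le V_j(r).
\end{align}
The following steps are carried out for every scale $r$ and every block $m\ge0$.
\begin{enumerate}
\item {\it Pool.} Let $\bar y_{i,m}$ be the average of $y_{i,t}$ over the odd rounds of $I_{r,m}$. During block $m+1$, each leader $l$ collects
\begin{align*}
z_{l,m}:=F_l(r)^{-1}\sum_{i:\,\dist(i,l)<r}H_i^\top\Sigma_i^{-1}\bar y_{i,m},
\end{align*}
and the analogous vector $z'_{l,m}$ for the even rounds. Their noise level is $v_l:=2V_l(r)/h$. For $m<0$ we set $z_{l,m}=0$.

\item {\it Test.} The leader measures the recent motion by
\begin{align*}
S_{l,m}:=\frac1L\sum_{i=0}^{L-1}\|z_{l,m-i}-z_{l,m-i-1}\|^2 .
\end{align*}
If $S_{l,m}<256v_l$, it stays silent. Otherwise it issues the {\it report} $z'_{l,m}$ with the {\it grade}
\begin{align*}
\min\Big\{\Big\lfloor\log_2\frac{S_{l,m}}{256v_l}\Big\rfloor,\ 3\log_2r\Big\}.
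\end{align*}

\item {\it Relay.} During block $m+2$, each agent keeps the first report of each grade that it obtains, and forwards it at most once. Its {\it best report} on block $m$ is the one of highest grade.
\end{enumerate}
Finally, define $m_r(t)$ by $t\in I_{r,m_r(t)+3}$. In round $t$, agent $j$ finds the smallest scale $r$ at which it holds a report on block $m_r(t)$, and outputs its best report on that block. If there is no such scale, it outputs $0$.

\section{Main Results}\label{sec:main}
Assumptions \ref{A1} and \ref{A2} and condition \eqref{L} are in force throughout. Unless stated otherwise, $\Reg_{j,T}$ refers to the protocol above.

\subsection{Communication and Accuracy of Reports}
All scales share the same links. The first lemma shows that they can do so without missing their deadlines.

\begin{lemma}\label{lem:comm}
The protocol can be scheduled so that, in round $t$, each agent broadcasts at most one vector in $\R^d$ and a header of $O(\log\log(t+2))$ bits, and the following hold at every scale $r$.
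\begin{enumerate}
\item[(i)] Each leader $l$ knows $z_{l,m}$ and $z'_{l,m}$ by the end of block $m+1$.
\item[(ii)] If a leader issues a report of grade $g$ on block $m$, then every agent at distance less than $23r$ from it holds some report of grade $g$ on that block by the end of block $m+2$.
\item[(iii)] Which leaders' reports an agent holds depends only on the observations of odd rounds.
\end{enumerate}
\end{lemma}
Every transmitted vector is a partial sum or a copy of a report. Nothing is encoded in the digits of a real number.

Let $\bar\theta_{r,m}$ be the average of $\theta_t$ over the odd rounds of $I_{r,m}$, and define
\begin{align*}
\delta_{r,m}:=\bar\theta_{r,m}-\bar\theta_{r,m-1},\qquad M_{r,m}:=\frac1L\sum_{i=0}^{L-1}\|\delta_{r,m-i}\|^2 .
\end{align*}
All leaders at scale $r$ estimate the same number $M_{r,m}$. Their grades therefore compare their noise levels, as the next lemma makes precise.

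\begin{lemma}\label{lem:grade}
There are random variables $Z_{r,m}\ge0$ with $\E Z_{r,m}\le\sigma^2/(LrT)$ such that the following hold for every agent $j$, with $\bar v=2V_j(r)/h$.
\begin{enumerate}
\item[(i)] If $j$ holds no report on block $m$ of scale $r$, then $M_{r,m}\lesssim\bar v+Z_{r,m}$.
\item[(ii)] If its best report on that block comes from leader $l$, then
\begin{align*}
v_l\lesssim\min\{M_{r,m},\bar v\}+r^{-3}M_{r,m}+Z_{r,m}.
\end{align*}
\end{enumerate}
\end{lemma}
The term $r^{-3}M_{r,m}$ is the cost of capping the grades. Over all rounds and scales it sums to a constant times $C_T$.

\subsection{An Adaptive Bound for Regret}
Divide $[T]$ into consecutive {\it segments} $J$ of length $Lr$, the last one possibly shorter, and let
\begin{align*}
O_{j,r}:=\sum_J\min\Big\{\sum_{t\in J}\|\theta_t-\theta_{t-r}\|^2,\ LV_j(r)\Big\}.
\end{align*}
On each segment, this charges the smaller of two costs: ignoring the motion at lag $r$, or following it with the sensors within distance $r$.

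\begin{theorem}\label{thm:upper}
For every trajectory, every agent $j$ and every scale $r_0$,
\begin{align}\label{master}
\Reg_{j,T}\lesssim\omega(r_0)+\frac1T\bigg(\sum_{\text{scales }r_0\le r\le T}\sqrt{O_{j,r}}\bigg)^2+\frac{\sigma^2}{T}.
\end{align}
In particular,
\begin{align}\label{simple}
\Reg_{j,T}\lesssim\inf_{r\in\{1,2,3,\dots\}}\bigg\{\omega(r)+V_j(r)\Big(\frac1r+\frac{L\log^2L}{T}\Big)\bigg\}.
\end{align}
\end{theorem}

\subsection{Optimality without Tuning}
Our minimax lower bounds come from one construction.

\begin{lemma}\label{lem:lower}
Let $k,r$ be positive integers with $kr\le T$, and let $\beta\ge0$ satisfy $\beta^2\le V_j(r-1)/r$. Suppose that $\Theta$ contains every trajectory that vanishes after round $kr$ and satisfies $\|\theta_t\|\le\beta$ and $\|\Delta_t\|\le2\beta/r$ for all $t$. Then $\cR_j(\Theta)\ge kr\beta^2/(131T)$.
\end{lemma}

Given a trajectory with profile $\omega$, let $\Theta_\omega$ be the class of trajectories whose profile is at most $\omega$ at every lag. An algorithm designed for $\Theta_\omega$ knows the path-length, and also how smooth or rough the motion is at each time scale.

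\begin{theorem}\label{thm:instance}
Consider any trajectory with $C_T>0$ and any agent $j$. Let $r_j$ be the least positive integer $r$ with $V_j(r)\le r\,\omega(r)$. If $T\ge r_jL\log^2L$, then
\begin{align*}
\Reg_{j,T}\lesssim\omega(r_j)\asymp\cR_j(\Theta_\omega).
\end{align*}
\end{theorem}

We next consider path-length classes. For $1\le p<\infty$ and $B>0$, let $\Theta_{p,B}$ consist of the trajectories with $\sum_{t\le T}\|\Delta_t\|^p\le B^p$. The case $p=2$ is that of \cite{SRJ}, and $p=1$ is total variation. With $k,r$ ranging over positive integers, define
\begin{align*}
\Phi_j(p,B):=\frac1T\max_{kr\le T}\ k\min\big\{V_j(r-1),\ r^{3-2/p}k^{-2/p}B^2\big\}.
\end{align*}

\begin{theorem}\label{thm:path}
The following hold simultaneously for all $j$, $p$ and $B$.
\begin{enumerate}
\item[(i)] Let $p\ge2$ and $c=B^2T^{-2/p}$. Let $\rho_j$ be the least positive integer $r$ with $V_j(r)\le cr^3$. If $T\ge\rho_jL\log^2L$, then
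\begin{align*}
\sup_{\Theta_{p,B}}\Reg_{j,T}\lesssim c\rho_j^2\asymp\cR_j(\Theta_{p,B}).
\end{align*}
\item[(ii)] For every $p\ge1$, with no further condition on $T$, we have $\Phi_j(p,B)\lesssim\cR_j(\Theta_{p,B})$ and
\begin{align*}
\sup_{\Theta_{p,B}}\Reg_{j,T}\lesssim L\log^2(2T)\,\Phi_j(p,B)+\frac{\sigma^2}{T}.
\end{align*}
\end{enumerate}
\end{theorem}

A condition on the horizon cannot be avoided, even with unlimited communication and a larger additive term.

\begin{proposition}\label{prop:price}
For all $T\ge D\ge1$ and $\Gamma\ge2$, there is a network with these parameters, with $d=1$ and Gaussian noise, that has the following property. If an estimator obeying \eqref{cone} satisfies
\begin{align*}
\sup_{\Theta_{2,B}}\Reg_{1,T}\le K\big(\cR_1(\Theta_{2,B})+\sigma^2\big)\quad\text{for all }B>0,
\end{align*}
then $K\ge\frac1{192}\min\{D^2,(\log\Gamma)/T\}$.
\end{proposition}
For $T=D$ and $\log\Gamma=D^3$, this forces a loss of order $\log^{2/3}(n\Gamma T)$.

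We close the section with some consequences.
\begin{itemize}
\item For $p=2$, the number $c$ is the bound on $C_T/T$. If $\rho_j>D+1$, then $c\rho_j^2\asymp c^{1/3}\sigma^{4/3}$. This is the rate of \cite{SRJ}, now obtained without the path-length and with no network factor.

\item Let $d=1$ and $H_i=\Sigma_i=1$, so that $1/V_j(r)$ is the size of a ball. Take $c\le1/2$, and let the network and the horizon be large. On a torus of fixed dimension $q$, the rate is $c^{(q+1)/(q+3)}$. On a family of bounded-degree expanders, it is $c\log^2(1/c)$.

\item In the same setting, the update of \cite{SRJ} has regret at least $\sqrt c/6$ at every agent, for every mixing matrix and step size $\alpha$, once $T\ge2c^{-1/4}$. To see this, take $\theta_t=t\sqrt c$. If $|\alpha|\ge c^{1/4}$, the latest observation alone contributes variance $\alpha^2$ in each round $t\ge2$. Otherwise, the bias $\sqrt c\sum_{s=0}^{t-1}(1-\alpha)^s$ is at least $(1-1/e)c^{1/4}$ for $t\ge c^{-1/4}$. Thus even the best step size is polynomially suboptimal on expanders and on tori with $q\ge2$.

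\item With the same sensors on any connected graph, $V_j(r-1)\le\max\{2/r,1/n\}$ for $r\ge2$. Hence $T\Phi_j(1,B)\lesssim B+B^2+T^{1/3}(B/n)^{2/3}$. Under total variation, the term that grows with $T$ reflects all $n$ sensors, whatever the topology.
\end{itemize}

\section{Concluding Remarks}\label{sec:conc}
On a known undirected network, and over all but short horizons, an agent gains at most a constant factor in worst-case regret from unlimited communication and advance knowledge of the displacement profile. The relevant feature of the network is the growth of information in the balls around that agent.

The results have limits. The benchmark is the minimax regret of each agent. The minimax value of the sum over agents may be smaller than the sum of these benchmarks, because different agents can have different worst trajectories. The numerical constants are large, and we have not optimized them. The polylogarithmic factor for $p<2$ is not claimed to be sharp. Leaders and pooling schedules are computed in advance from the graph and the sensors. Removing this step, and treating directed graphs or known dynamics, would require further arguments.

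\section{Appendix: Proofs}\label{sec:proofs}

\pf{Lemma \ref{lem:comm}} We first analyze a flooding rule, adapting \cite{Top}. Time is divided into slots, and for each scale $r$ the slots are grouped into consecutive windows of length $66r$. Each window has at most $N_r=3\log_2r+2$ jobs. Note that $\sum_rN_r/r=10$. A job is held by a set of sources at the start of its window, and it expires at the end. Smaller scales have higher priority, and the jobs of a window have a fixed order. In each slot, every agent broadcasts the highest-priority unexpired job that it holds and has not yet broadcast. Its neighbors hold that job from the next slot on.

{\it Claim.} An agent at distance $q<23r$ from a source of a scale-$r$ job broadcasts the job by slot $2q+20r+1$ of its window.

Call the job $a$, and let $u_0,\dots,u_q$ be a path from the source to the agent. Consider the higher-priority jobs whose windows lie within the window of $a$. Let $U_i(\tau)$ be the set of those that have expired or have been broadcast by $u_i$ by the end of slot $\tau$. We show by induction on $\tau$ that
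\begin{align}\label{ind}
u_i\text{ has not broadcast $a$ by the end of slot }\tau\ \Longrightarrow\ |U_i(\tau)|\ge\tau-i .
\end{align}
The case $\tau=0$ is trivial. If $u_i$ broadcasts a higher-priority job in slot $\tau$, then $U_i$ grows and \eqref{ind} is preserved. Otherwise, at the start of that slot, $u_i$ holds neither $a$ nor any pending job of higher priority. Hence $i\ge1$, the agent $u_{i-1}$ has not broadcast $a$ by slot $\tau-1$, and $U_{i-1}(\tau-1)\subseteq U_i(\tau)$. This proves \eqref{ind}. On the other hand,
\begin{align*}
|U_q(\tau)|\le\sum_{r'\le r}N_{r'}\Big(\frac{\tau}{66r'}+1\Big)\le\frac\tau2+10r .
\end{align*}
So the premise of \eqref{ind} for $i=q$ forces $\tau\le2q+20r$. Since $2q+20r+1\le66r$, the claim follows.

{\it Relaying.} Use the even rounds as slots, so that windows correspond to blocks. There is one job for each grade, and its sources are the leaders that issued that grade. Simultaneous arrivals are resolved by the index of the sender. The header gives $\log_2r$ and the grade, and only scales $r\le t$ are in use in round $t$. The claim gives (ii). The rule never inspects the value of a report, which gives (iii).

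{\it Pooling.} Simulate the rule offline, with two jobs in every window and all leaders of the scale as sources. The schedule of scales up to $r$ has period $66r$. For each job, join every non-leader that broadcasts it to the neighbor from which it first received it. This gives a forest rooted at the leaders, in which parents broadcast strictly before their children. An agent at distance less than $r$ from a leader $l$ broadcasts before slot $22r$. Its root is therefore at distance less than $23r$ from $l$, so the root is $l$.

Now use the odd rounds as slots, and run this schedule backward. An agent that broadcast a job in slot $\tau$ of a window now acts in slot $66r+1-\tau$. No two actions of an agent collide, because reflecting a window permutes the smaller windows inside it, and their schedules are periodic. Children now act before their parents. Each agent sends the sum of its children's vectors, plus its own term of $z_{l,m}$ if it has one, where $l$ is its root. The second job does the same for $z'_{l,m}$. This proves (i).\done

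\pf{Lemma \ref{lem:grade}} Fix $r$ and $m$. Let $\eta_{l,m}=z_{l,m}-\bar\theta_{r,m}$, which is zero for $m<0$. These vectors are independent over $m$. They are sub-Gaussian with matrix $2F_l(r)^{-1}/h$, whose trace is $v_l$. In an eigenbasis of this matrix, $\|\eta_{l,m}\|^2/v_l$ is a convex combination of squares of $1$-sub-Gaussian variables. Jensen's inequality gives $\E\exp(\|\eta_{l,m}\|^2/(4v_l))\le\sqrt2$.

Put $W_l=\frac1L\sum_{i=0}^L\|\eta_{l,m-i}\|^2$, and call $l$ {\it bad} if $W_l>16v_l$. The variable $X=LW_l/(4v_l)$ satisfies $\E e^X\le2^{(L+1)/2}$ and $X\mathbf 1\{X>4L\}\le4Le^{-4L}e^X$. Since $L\ge4$,
\begin{align*}
\E\big[W_l\mathbf 1\{l\text{ is bad}\}\big]\le16v_le^{-4L}2^{(L+1)/2}\le v_le^{-2L}.
\end{align*}
Let $Z=Z_{r,m}$ be the sum of $W_l$ over the bad leaders. As $v_l\le\Gamma\sigma^2/r$, condition \eqref{L} gives $\E Z\le\sigma^2/(LrT)$. Write $M=M_{r,m}$ and $S_l=S_{l,m}$. The triangle inequality yields
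\begin{align}\label{SM}
\big|\sqrt{S_l}-\sqrt M\big|\le2\sqrt{W_l}.
\end{align}

Suppose that
\begin{align}\label{large}
M>1024(\bar v+Z).
\end{align}
Then $\bar v$ is finite. The leader $l^*$ given by \eqref{leader} has $v_{l^*}\le\bar v$ and $W_{l^*}\le16\bar v+Z\le M/16$. By \eqref{SM}, $S_{l^*}\ge M/4>256v_{l^*}$. Thus $l^*$ speaks, and by Lemma \ref{lem:comm} agent $j$ holds a report of the same grade. This proves (i).

For (ii), let $g$ be the grade of the best report. If $l$ is bad, then $v_l\le Z$. Otherwise $2\sqrt{W_l}\le8\sqrt{v_l}\le\sqrt{S_l}/2$, so $S_l\le4M$ by \eqref{SM}. Since $S_l\ge256\cdot2^gv_l$,
\begin{align}\label{vl}
v_l\le2^{-g}M/64 .
\end{align}
This proves (ii) if $g=3\log_2r$. It also proves (ii) if \eqref{large} fails, since then $M\lesssim\min\{M,\bar v\}+Z$. In the remaining case, the grade of $l^*$ is at most $g$ and is below the cap. Hence $M/4\le S_{l^*}<256\cdot2^{g+1}\bar v$, and \eqref{vl} gives $v_l\le\min\{M,32\bar v\}$.\done

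\pf{Theorem \ref{thm:upper}} Sums over $m$ range over the nonnegative values of $m_r(t)$ for $t\le T$. There are at most $T/h$ such values, and their blocks lie in $[T]$. Let $x_r(t)=\bar\theta_{r,m_r(t)}$, and let $x'_r(t)$ be the corresponding average over even rounds. Define
\begin{itemize}
\item $a_r(t)=\|x_r(t)-x_{2r}(t)\|$ if $m_r(t)\ge0$ and $j$ holds no report on that block, and $a_r(t)=0$ otherwise;
\item $b_r(t)=\|z'_{l,m_r(t)}-x'_r(t)\|$ if the best report of $j$ on that block comes from $l$, and $b_r(t)=0$ if there is none.
\end{itemize}
Let $\hat r$ be the smallest scale at which $j$ holds a report on block $m_r(t)$ or $m_r(t)<0$. In the latter case $\hat\theta_{j,t}=0=x_{\hat r}(t)$. Telescoping from $r_0$ to $\hat r$ when $\hat r>r_0$, we obtain
\begin{align}\label{decomp}
\|\hat\theta_{j,t}-\theta_t\|\le\max_{r\le r_0}\|\theta_t-x_r(t)\|+\sup_r\|x'_r(t)-x_r(t)\|+\sum_{r\ge r_0}a_r(t)+\Big(\sum_rb_r(t)^2\Big)^{1/2}.
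\end{align}

{\it Step 1: deterministic terms.} For a sequence $f$, let $f^*(t)=\sup_{k\ge1}\frac1k\sum_{t-k<s\le t}\|f_s\|$. If $f$ vanishes for $t\le0$, the Hardy--Littlewood maximal inequality gives $\sum_{t\le T}f^*(t)^2\lesssim\sum_{t\le T}\|f_t\|^2$. The block $I_{r,m_r(t)}$ lies in $(t-4h,t]$, and $x'_r(t)-x_r(t)$ is $2/h$ times the sum of $\Delta_s$ over its even rounds. So the second term of \eqref{decomp} is at most $8\Delta^*(t)$, and the sum of its squares is $\lesssim C_T\le T\omega(r_0)$.

Let $Q_r=h\sum_m\|\delta_{r,m}\|^2$. By convexity,
\begin{align}\label{delta}
h\|\delta_{r,m}\|^2\le2\sum_{s\in I_{r,m}}\|\theta_s-\theta_{s-h}\|^2,\qquad\text{and hence}\qquad Q_r\le2h^2C_T.
\end{align}
We claim that
\begin{align}\label{small}
\sum_{t\le T}\max_{r\le r_0}\|\theta_t-x_r(t)\|^2+\sum_{r\le r_0}Q_r\lesssim T\omega(r_0).
\end{align}
The left side is the square of a seminorm of $\theta$. It suffices to bound it separately for $f_t=\frac1{r_0}\sum_{s=0}^{r_0-1}\theta_{t-s}$ and for $e=\theta-f$.

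Since $f_t-f_{t-1}=(\theta_t-\theta_{t-r_0})/r_0$, the path-length of $f$ is at most $T\omega(r_0)/r_0^2$. Replace the maximum in \eqref{small} by a sum. Each scale then contributes at most $16h^2+2h^2$ times this path-length, and the geometric sum is $\lesssim T\omega(r_0)$.

For $e$ we have $\sum_{t\le T}\|e_t\|^2\le T\omega(r_0)$. The maximum in \eqref{small} is at most $9e^*(t)$, which handles the first sum. The second sum consists of the squared inner products of the coordinates of $e$ with the functions
\[
\psi_{r,m}=2h^{-1/2}\big(\mathbf 1_{I_{r,m}}-\mathbf 1_{I_{r,m-1}}\big),
\]
restricted to odd rounds. For $r\le r'$, the product $\langle\psi_{r,m},\psi_{r',m'}\rangle$ vanishes unless the midpoint of $\psi_{r,m}$ is one of the three jumps of $\psi_{r',m'}$. Its absolute value is at most $4\sqrt{r/r'}$. Each function thus has at most three nonorthogonal partners at each scale. The Gram matrix has bounded absolute row sums, and hence bounded norm. This proves \eqref{small}.

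{\it Step 2: one scale.} Fix $r$, and let $\bar v=2V_j(r)/h$. Divide the indices $m$ into consecutive groups $G$ of size $L$, the last one possibly smaller. Let $Y_G$ be the sum of $\|\delta_{r,m'}\|^2$ over $\min G-L<m'\le\max G$. Then $\sum_{m\in G}M_{r,m}\le Y_G$.

In \eqref{delta}, split each displacement at lag $h$ into $132$ displacements at lag $r$. This gives $hY_G\lesssim\sum_s\|\theta_s-\theta_{s-r}\|^2$, where $s$ ranges over the blocks from $\min G-L$ to $\max G$. Each such range meets a bounded number of segments, and each segment meets a bounded number of ranges. Since $x\mapsto\min\{x,LV_j(r)\}$ is subadditive,
\begin{align}\label{groups}
h\sum_G\min\{Y_G,L\bar v\}\lesssim O_{j,r}.
\end{align}

If $m=m_r(t)$, then $x_{2r}(t)$ is the mean of two of the vectors $\bar\theta_{r,m-2},\bar\theta_{r,m-3},\bar\theta_{r,m-4}$. Hence $a_r(t)^2\le4\sum_{i=0}^3\|\delta_{r,m-i}\|^2$. Let $A_G$ be the sum of $\sum_{i=0}^3\|\delta_{r,m-i}\|^2$ over those $m\in G$ on which $j$ holds no report. Clearly $A_G\le4Y_G$. If there are such indices, let $m_1$ and $m_2$ be the first and the last. Every increment that occurs in $A_G$ also occurs in $M_{r,m_1}$ or $M_{r,m_2}$. By Lemma \ref{lem:grade}(i),
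\begin{align*}
A_G\le4L(M_{r,m_1}+M_{r,m_2})\lesssim L\bar v+L\sum_{m\in G}Z_{r,m}.
\end{align*}
Each index $m$ is used in at most $h$ rounds, so \eqref{groups} yields
\begin{align}\label{abound}
\E\sum_{t\le T}a_r(t)^2\lesssim O_{j,r}+\frac{\sigma^2}r .
\end{align}

Now condition on the observations of odd rounds. By Lemma \ref{lem:comm}(iii), this fixes the leader $l$ of each best report. The noise in that report comes from even rounds, so its conditional mean square is at most $v_l$. We apply Lemma \ref{lem:grade}(ii), together with \eqref{groups} and $h\sum_mM_{r,m}\le Q_r\lesssim r^2C_T$, to get
\begin{align}\label{bbound}
\E\sum_{t\le T}b_r(t)^2\lesssim\min\{Q_r,O_{j,r}\}+\frac{C_T+\sigma^2}{r}.
\end{align}

{\it Step 3: all scales.} Apply Minkowski's inequality to \eqref{decomp} in the norm $(\E\sum_{t\le T}(\cdot)^2)^{1/2}$. Step 1 bounds the first two terms, and \eqref{abound} bounds the third. For the fourth, use \eqref{bbound} with $Q_r$ and \eqref{small} for $r<r_0$, and with $O_{j,r}$ for $r\ge r_0$. Scales above $T$ contribute nothing, and $\sum_rr^{-1/2}$ converges. This proves \eqref{master}.

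For $r\ge r_0$ we have $O_{j,r}\le(T/r+L)V_j(r_0)$. The scales $r\le T/L$ give a geometric series, and at most $1+\log_2L$ scales lie in $(T/L,T]$. The squared sum in \eqref{master} is therefore $\lesssim V_j(r_0)(T/r_0+L\log^2L)$. Also $\sigma^2\le V_j(r_0)$. Rounding an integer $r$ up to a scale multiplies $\omega(r)$ by at most $4$ and does not increase $V_j(r)$. This proves \eqref{simple}.\done

\pf{Lemma \ref{lem:lower}} We use the following case of the van Trees inequality \cite{GL}. Let $\xi$ have density $\cos^2(\pi x/2)$ on $[-1,1]$. Suppose that, given $\xi$, the data are Gaussian with fixed covariance and a mean affine in $\xi$, with Fisher information $\mathcal I$. Then every estimator of $\xi$ has mean squared error at least $1/(\mathcal I+\pi^2)$.

Let $\lambda_i$ and $u_i$ be the eigenvalues and orthonormal eigenvectors of $F_j(r-1)$. If this matrix is invertible, put $\beta_i^2=\beta^2/(\lambda_iV_j(r-1))$. Otherwise put $\beta_i=\beta$ for one null vector and $\beta_i=0$ for the others. In both cases $\sum_i\beta_i^2=\beta^2$ and $r\lambda_i\beta_i^2\le1$. The function
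\begin{align}\label{tent}
\phi(s)=\min\{s,r+1-s\}/r,\qquad s\in[r],
\end{align}
satisfies $\phi\le1$ and $\sum_s\phi(s)^2\ge r/12$. With independent copies $\xi_{a,i}$ of $\xi$, set
\begin{align*}
\theta_{(a-1)r+s}=\phi(s)\sum_i\beta_i\xi_{a,i}u_i\qquad(a\in[k],\ s\in[r]),
\end{align*}
and set $\theta_t=0$ afterward. Every realization lies in $\Theta$.

Consider round $(a-1)r+s$, and condition on all coefficients except $\xi_{a,i}$. The available observations that depend on $\xi_{a,i}$ are at most $r-1$ rounds old. By \eqref{cone}, they come from agents at distance less than $r-1$. Their Fisher information is thus at most $r\lambda_i\beta_i^2\le1$. The mean squared error along $u_i$ is therefore at least $\phi(s)^2\beta_i^2/(1+\pi^2)$. Sum over $i$, $s$ and $a$, and use $12(1+\pi^2)<131$.\done

\pf{Theorem \ref{thm:instance}} Take $r=r_j$ in \eqref{simple}. This gives $\Reg_{j,T}\lesssim\omega(r)$ for every trajectory in $\Theta_\omega$, and so also $\cR_j(\Theta_\omega)\lesssim\omega(r)$.

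For the lower bound, let $k=\lfloor T/r\rfloor$ and $\beta^2=\omega(r)/16$. If $r=1$, then $V_j(r-1)=\infty$. If $r\ge2$, the minimality of $r$ gives $V_j(r-1)>(r-1)\omega(r-1)\ge r\omega(r)/8$. So $\beta^2\le V_j(r-1)/r$ in both cases. At lag $s$, a trajectory as in Lemma \ref{lem:lower} has profile at most $4\beta^2\min\{1,s/r\}^2$. This is at most $\omega(s)$, because $\omega$ is nondecreasing and $\omega(r)\le\lceil r/s\rceil^2\omega(s)\le4(r/s)^2\omega(s)$ for $s\le r$. Lemma \ref{lem:lower} therefore applies to $\Theta_\omega$, and $kr\ge T/2$ completes the proof.\done

\pf{Theorem \ref{thm:path}} Write $\Phi=\Phi_j(p,B)$. A trajectory as in Lemma \ref{lem:lower} has at most $2kr$ nonzero steps, so their $\ell_p$ norm is at most $4\beta r^{1/p-1}k^{1/p}$. The choice
\begin{align*}
\beta^2=\frac1{16r}\min\big\{V_j(r-1),\ r^{3-2/p}k^{-2/p}B^2\big\}
\end{align*}
thus gives $\Phi\lesssim\cR_j(\Theta_{p,B})$.

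Let $p\ge2$. H\"older's inequality gives $C_T\le cT$, so $\omega(r)\le cr^2$. Taking $k=\lfloor T/r\rfloor$ in the definition of $\Phi$, we get
\begin{align}\label{dense}
\Phi\ge\tfrac12\min\{V_j(r-1)/r,\ cr^2\}\qquad(r\le T).
\end{align}
For $r=\rho_j$ we have $V_j(r-1)\ge cr^3/8$, so $\Phi\ge c\rho_j^2/16$. The upper bound in (i) is \eqref{simple} with $r=\rho_j$.

For (ii), take $r_0=1$ in \eqref{master}. The terms with $r=1$ and $k\in\{1,T\}$ in the definition of $\Phi$ show that $\omega(1)=C_T/T\le\Phi$. There are at most $1+\log_2T$ scales, so it remains to prove
\begin{align}\label{Obound}
O_{j,r}\le4LT\Phi\qquad(r\le T).
\end{align}
The number $N$ of segments is at most $\lfloor T/r\rfloor$. For $p\ge2$ we have $O_{j,r}\le LT\min\{V_j(r)/r,cr^2\}$, and \eqref{dense} gives \eqref{Obound}.

Now let $p<2$. Put $A=r^{3-2/p}B^2$ and $A_J=\sum_{t\in J}\|\theta_t-\theta_{t-r}\|^2$. Young's convolution inequality gives $A_J\le r^{3-2/p}B_J^2$, where $B_J$ is the $\ell_p$ norm of the steps in $J$ and the preceding segment. Hence $A_J\le A$ and $\sum_JA_J^{p/2}\le2A^{p/2}$. Let $\mu=\min\{A,V_j(r)\}$ and $k=\min\{N,\lfloor(A/\mu)^{p/2}\rfloor\}\ge1$. Since $\min\{x,\mu\}\le x^{p/2}\mu^{1-p/2}$,
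\begin{align*}
O_{j,r}\le L\sum_J\min\{A_J,\mu\}\le L\mu\min\{N,2(A/\mu)^{p/2}\}\le4Lk\mu .
\end{align*}
Finally, $kr\le T$ and $\mu\le\min\{V_j(r-1),Ak^{-2/p}\}$, so $k\mu\le T\Phi$. This proves \eqref{Obound}.\done

\pf{Proposition \ref{prop:price}} Take a path on the agents $1,\dots,D+1$. Let $H_i^2/\Sigma_i$ equal $1$ for the first agent, $\Gamma-1$ for the last agent, and $0$ for the others. Then $\sigma^2=1/\Gamma$, and the largest finite $V_j(r)$ is $1$. Let $\hat x\in\R^D$ list the first $D$ estimates of agent $1$. Letting $B\to0$ in the hypothesis shows that $\E_0\|\hat x\|^2\le KT/\Gamma$ under the zero trajectory.

Put $\lambda=\log\Gamma$. Let $x\in\R^D$ be the multiple of \eqref{tent}, with $r=D$, for which $\|x\|^2=\lambda$. The trajectory that follows $x$ and then vanishes has $C_T\le B^2:=24\lambda/D^2$. Denote expectation under this trajectory by $\E_x$. By \eqref{cone}, $\hat x$ does not depend on the last agent. The likelihood ratio of the remaining data therefore has second moment at most $e^\lambda=\Gamma$, and the Cauchy--Schwarz inequality gives $\E_x\|\hat x\|\le\sqrt{KT}$.

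If $KT>\lambda/4$, there is nothing to prove. Otherwise $\E_x\|\hat x-x\|\ge\sqrt\lambda/2$, so $T\Reg_{1,T}\ge\lambda/4$. On the other hand, an agent that outputs its own latest observation, rescaled, shows that $T\cR_1(\Theta_{2,B})\le B^2+T$. As $\sigma^2\le1$, we conclude that
\begin{align*}
K\ge\frac{\lambda/4}{24\lambda/D^2+2T}\ge\min\Big\{\frac{D^2}{192},\frac{\lambda}{16T}\Big\},
\end{align*}
which proves the proposition.\done

\begin{thebibliography}{99}
\bibitem{SRJ} S. Shahrampour, A. Rakhlin and A. Jadbabaie, ``Distributed estimation of dynamic parameters: Regret analysis,'' \emph{American Control Conference}, 2016.
\bibitem{SJ} S. Shahrampour and A. Jadbabaie, ``Distributed online optimization in dynamic environments using mirror descent,'' arXiv:1609.02845, 2016.
\bibitem{VRS} S. Vlaski, E. Rizk and A. H. Sayed, ``Tracking performance of online stochastic learners,'' arXiv:2004.01942, 2020.
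\bibitem{GCW} D. Gan, S. Chen and Y. Wang, ``Tracking analysis of compressed-communication distributed adaptive estimation for time-varying parameters,'' arXiv:2610.39229, 2026.
\bibitem{ZLZ} L. Zhang, S. Lu and Z.-H. Zhou, ``Adaptive online learning in dynamic environments,'' \emph{NeurIPS}, 2018.
\bibitem{QJEZ} H. Qiu, A. Jacobsen, E. Esposito and M. Zhang, ``Parameter-free dynamic regret: Time-varying movement costs, delayed feedback, and memory,'' arXiv:2602.06902, 2026.
\bibitem{BW} D. Baby and Y.-X. Wang, ``Online forecasting of total-variation-bounded sequences,'' \emph{NeurIPS}, 2019.
\bibitem{FST} R. M. Frongillo, G. Schoenebeck and O. Tamuz, ``Social learning in a changing world,'' arXiv:1109.5482, 2011.
\bibitem{FK} O. Feinerman and A. Korman, ``Clock synchronization and distributed estimation in highly dynamic networks: An information theoretic approach,'' arXiv:1504.08247, 2015.
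\bibitem{BBG} R. Berthier, F. Bach and P. Gaillard, ``Accelerated gossip in networks of given dimension using Jacobi polynomial iterations,'' arXiv:1805.08531, 2018.
\bibitem{LMS} O. V. Lepski, E. Mammen and V. G. Spokoiny, ``Optimal spatial adaptation to inhomogeneous smoothness: An approach based on kernel estimates with variable bandwidth selectors,'' \emph{Annals of Statistics}, 1997.
\bibitem{HKP} P. Hall, G. Kerkyacharian and D. Picard, ``Block threshold rules for curve estimation using kernel and wavelet methods,'' \emph{Annals of Statistics}, 1998.
\bibitem{Cai} T. T. Cai, ``Adaptive wavelet estimation: A block thresholding and oracle inequality approach,'' \emph{Annals of Statistics}, 1999.
\bibitem{RWB} C. Rago, P. Willett and Y. Bar-Shalom, ``Censoring sensors: A low-communication-rate scheme for distributed detection,'' \emph{IEEE Transactions on Aerospace and Electronic Systems}, 1996.
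\bibitem{AP} B. Awerbuch and D. Peleg, ``Sparse partitions,'' \emph{FOCS}, 1990.
\bibitem{Top} D. M. Topkis, ``Concurrent broadcast for information dissemination,'' \emph{IEEE Transactions on Software Engineering}, 1985.
\bibitem{GL} R. D. Gill and B. Y. Levit, ``Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, 1995.
\bibitem{BL} L. D. Brown and M. G. Low, ``A constrained risk inequality with applications to nonparametric functional estimation,'' \emph{Annals of Statistics}, 1996.
\end{thebibliography}

\end{document}
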